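\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dOpt}{\theta_{\rm D}}
\newcommand{\Oapp}{\mathcal{O}_{\rm app}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem*{remark}{Remark}

\title{Solving SDP Completely with an Inexact Oracle\\ and Logarithmically Many Exact Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

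\begin{abstract}
Louren\c{c}o, Muramatsu and Tsuchiya showed that any semidefinite program (SDP) of order $n$ can be completely solved with $O(n)$ calls to an oracle that returns \emph{exact} solutions of strongly feasible problems. They left open what can be done when the oracle is inexact. We determine how much exact information is needed. If the data depend on $N$ real parameters, then one call to an inexact oracle and $\lceil\log_2(N+1)\rceil$ yes/no tests of Slater's condition suffice, and all queries have polynomial size. From the answers we decide feasibility, weak infeasibility, boundedness and attainment without error. We also obtain the optimal value, a solution and the minimal face with any prescribed forward error. In particular, rational SDPs need no exact answer at all. The number of tests is optimal for every $N$, even among algorithms with unlimited time and unlimited inexact calls. For general real SDPs of order $n$ with at most $n^2$ variables, $4\log_2 n+O(1)$ exact bits are necessary and sufficient. The main tool is a rule that finds the scale of the solutions of an always feasible matrix inequality in at most $N+1$ trials.

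\medskip
\noindent\textbf{Keywords:} semidefinite programming, inexact oracle, facial reduction, Slater's condition, weak infeasibility.
\end{abstract}

\section{Introduction}
This paper concerns the primal-dual pair of semidefinite programs (SDPs)
\begin{align}
\inf_x\ \ \ip{c}{x}\quad&\text{subject to}\quad \A x=b,\ \ x\succeq 0,\tag{SDP-P}\label{P}\\
\sup_y\ \ \ip{b}{y}\quad&\text{subject to}\quad c-\A^*y\succeq 0.\tag{SDP-D}\label{D}
\end{align}
The matrices $x$ and $c$ belong to the space $\Sym^n$ of real symmetric matrices of order $n$, the map $\A:\Sym^n\to\R^m$ is linear and $b\in\R^m$. We write $\dOpt$ for the optimal value of \eqref{D}.

Interior point methods handle this pair when both sides are strongly feasible, that is, when both satisfy Slater's condition. Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} proved that an oracle for such pairs suffices to solve every SDP completely, including those that are weakly infeasible or have an unattained optimal value. One obstacle remains between this theorem and computation.
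\begin{quote}
\emph{The reduction needs exact optimal solutions of the strongly feasible problems, whereas numerical methods only return points with small residuals.}
\end{quote}
The obstacle is serious, because an arbitrarily small error can change the rank of a matrix, the face selected by facial reduction and the optimal value. It is the limitation discussed in \cite[Section~1.3]{LMT} and the open problem with which that paper ends. Our goal is the following answer.
\begin{quote}
\emph{An SDP whose data depend on $N$ real parameters can be completely solved with one call to an inexact oracle and $\lceil\log_2(N+1)\rceil$ exact yes/no answers. In general, fewer exact answers do not suffice.}
\end{quote}
Section~\ref{sec:sum} makes these terms precise.

\subsection{Background and previous works}
\begin{itemize}
\item \emph{Facial reduction.} The procedure of Borwein and Wolkowicz \cite{BW} restores Slater's condition in at most $n$ steps, and \cite{LMT} applies it a constant number of times. A single step is backward stable \cite{CSW}, but errors compound over several steps \cite[Section~4.6]{DW}. Sturm \cite{Sturm} showed that a residual $\eta$ gives a forward error $O(\eta^{2^{-d}})$ on bounded sets, where $d$ is the singularity degree. The hidden constant depends on the instance, so this does not tell an algorithm when to stop.

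\item \emph{Extended duals and self-dual embeddings.} Ramana's dual \cite{Ramana,RTW,Pataki} records a whole run of facial reduction in one system of polynomial size. The schemes of de Klerk, Terlaky and Roos \cite{KTR} and of Permenter, Friberg and Andersen \cite{PFA} treat singular SDPs through self-dual embeddings. Their guarantees assume exact solutions of maximal rank.

\item \emph{Limits of iterative methods.} Infeasible interior point methods approach a value between the primal and dual optimal values, under mild assumptions \cite{TLMO}. Douglas--Rachford splitting reveals some pathologies through its limiting behaviour \cite{LRY}. These results are asymptotic and do not separate all cases.

\item \emph{Algebraic approaches.} For rational data there are doubly exponential bounds on solutions and discrepancies \cite{PK}, as well as exact symbolic algorithms \cite{HNS}. Numbers of this magnitude can be generated inside an SDP by repeated squaring \cite{Ramana,TV}. For real data no a priori bound exists, as the inequality $ay\geq1$ shows.
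\end{itemize}

\subsection{Summary and contributions of this work}\label{sec:sum}
We split the oracle of \cite{LMT} into a numerical part and an exact part.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{The inexact oracle $\Oapp$}\\
\textbf{Input:} a tolerance $\eta>0$ and data $\A,b,c$ for which \eqref{P} and \eqref{D} are strongly feasible.\\
\textbf{Output:} any pair $x,y$ such that
\[
x\succ-\eta I,\quad \norm{\A x-b}<\eta,\quad c-\A^*y\succ-\eta I,\quad |\ip{c}{x}-\ip{b}{y}|<\eta .
\]
\textbf{The Slater test}\\
\textbf{Input:} data $\A,c$.\\
\textbf{Output:} one bit, telling whether $c-\A^*y\succ0$ for some $y$.}}
\medskip

The oracle $\Oapp$ involves no idealization. Its valid answers form a nonempty open set, so a rational answer can be found and verified from sufficiently accurate approximations of the data. The Slater tests carry all the exact information.

We assume that the entries of the input $\A,b,c$ are given affine functions, with rational coefficients, of a real vector
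\[
a\in Q:=[-1,1]^N.
\]
Rational data correspond to $N=0$. For arbitrary real data, we scale the problem and let each entry be a parameter.

The feasible set of a rational SDP can be a single irrational point, so numerical outputs can only be approximate. We therefore adapt \cite[Definition~1]{LMT} by requiring exact discrete answers and a small \emph{forward} error.

\begin{definition}[Completely solving with forward error $\epsilon$]\label{def:cs}
An algorithm completely solves \eqref{D} with forward error $\epsilon$ if it does the following.
\begin{enumerate}[$(a)$]
\item It reports correctly which of five cases holds: strongly infeasible, weakly infeasible, unbounded, $\dOpt$ finite and unattained, $\dOpt$ attained.
\item If \eqref{D} is feasible, it returns the maximal rank of a feasible slack, the projector defining the minimal face to within $\epsilon$, and a point within $\epsilon$ of a feasible solution.
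\item If $\dOpt$ is finite, it returns $\dOpt$ to within $\epsilon$. It also returns a point within $\epsilon$ of an optimal solution or, if there is none, of an $\epsilon$-optimal solution.
\item If \eqref{D} is infeasible, it returns a point within $\epsilon$ of a certificate of strong infeasibility or, if there is none, of an $\epsilon$-feasible solution.
\end{enumerate}
\end{definition}

Our contributions are as follows.
\begin{enumerate}
\item We completely solve \eqref{D} with at most $\lceil\log_2(N+1)\rceil$ Slater tests and one call to $\Oapp$ with tolerance $1$ (Theorem~\ref{thm:main}). The queries are written down in polynomial time. No constraint qualification, bound on the solutions or knowledge of the singularity degree is assumed.

\item We show that this number of tests is optimal for every $N$, even for deciding feasibility alone (Theorem~\ref{thm:lower}). For general SDPs of order $n$ with $m\leq n^2$, the optimal number is $4\log_2n+O(1)$ (Corollary~\ref{cor:dense}).

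\item The main technical result is a substitute for a priori bounds that is valid for real data (Theorem~\ref{thm:level}). When an always feasible system has no solution in a box, the least residual in that box tells us how much to enlarge it, and at most $N$ enlargements occur. Appendix~\ref{app:lp} gives an elementary version for linear programming with explicit constants.
\end{enumerate}

\subsection{Limitations of this work}
Our results count oracle calls and do not give a practical method. The queries have polynomial size, but the degree of the polynomial is large. The problem passed to $\Oapp$ has small data and only very large solutions, so answering it requires high working precision. Such a cost is to be expected: if, for rational inputs, the query could be answered in polynomial time, then exact SDP feasibility would be in P. Finally, we use the semialgebraic nature of the semidefinite cone, whereas \cite{LMT} covers all closed convex cones.

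\subsection{Structure of this paper}
Section~\ref{sec:pre} collects notation and tools. Section~\ref{sec:def} encodes the complete solution in one always feasible matrix inequality. Section~\ref{sec:level} introduces the level of an instance and computes it with Slater tests. Section~\ref{sec:alg} contains the algorithm and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:comp} discusses related approaches and Section~\ref{sec:conc} concludes.

\section{Preliminary discussion and review of relevant notions}\label{sec:pre}
We use the Euclidean and trace inner products, with norm $\norm{\cdot}$. The maximum norm is $\norm{\cdot}_\infty$, the vector of ones is $\one$, and $C^*$ is the dual of a cone $C$.

\subsection{Types of feasibility and templates}
The terminology follows \cite[Section~2]{LMT}. An infeasible problem \eqref{D} is \emph{weakly infeasible} if $c+\range\A^*$ is at distance zero from the semidefinite cone, and \emph{strongly infeasible} otherwise. Strong infeasibility is equivalent to the existence of a certificate $x\succeq0$ with $\A x=0$ and $\ip{c}{x}=-1$. A vector $y$ is \emph{$\epsilon$-feasible} if its slack $c-\A^*y$ is within $\epsilon$ of the cone. It is \emph{$\epsilon$-optimal} if it is feasible and $\ip{b}{y}\geq\dOpt-\epsilon$. The feasible slacks of maximal rank share a common range, which contains the range of every feasible slack. The orthogonal projector onto this range defines the minimal face.

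A \emph{template} is a symmetric matrix
\[
F(a,x)=F_0(a)+\sum_{i=1}^p x_iF_i(a),
\]
where the entries of each $F_i(a)$ are affine functions of $a\in Q$ with rational coefficients. Its \emph{size} is the length of the dense binary encoding of these coefficients. A \emph{solution} at $a$ is a vector $x$ with $F(a,x)\succeq0$. Several matrix inequalities, linear inequalities and linear equations are combined into one template by taking diagonal blocks. The homogenization of $F$ is
\[
F(a;t,x):=tF_0(a)+\sum_{i=1}^p x_iF_i(a).
\]

\begin{definition}[Function defined by a template]
A template $F$ defines $f:Q\to\R^d$ if, for every $a\in Q$, it has a solution and every solution $x$ satisfies $\pi x=f(a)$. Here $\pi x$ is a fixed list of $d$ coordinates of $x$.
\end{definition}

Such a function can be discontinuous. For example, the constraints
\begin{equation}\label{eq:ex}
0\leq\beta\leq1,\qquad \beta\leq ay,\qquad a(1-\beta)=0
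\end{equation}
force $\beta=0$ if $a=0$ and $\beta=1$ otherwise.

\subsection{Two tools from real algebraic geometry}
\begin{lemma}\label{lem:cont}
Let $\rho:Q\to\R$ be semialgebraic. There are compact sets $\emptyset=Z_{-1}\subseteq Z_0\subseteq\dots\subseteq Z_N=Q$ such that the restriction of $\rho$ to each $Z_j\setminus Z_{j-1}$ is continuous.
\end{lemma}
\begin{proof}
We use standard facts on cell decomposition and dimension \cite[Chapters~3 and~4]{vdD}. Suppose that $Z_j$ is compact, semialgebraic and of dimension at most $j$. Partition it into finitely many semialgebraic sets $C$ on which $\rho$ is continuous. Let $Z_{j-1}$ be the closure of the union of the sets $\overline C\setminus C$. It has dimension less than $j$, and is empty if $j=0$. Each $C\setminus Z_{j-1}$ is relatively closed in $Z_j\setminus Z_{j-1}$, so $\rho$ is continuous there.
\end{proof}

The second tool replaces infinitesimals by rapidly decreasing numbers, a familiar device in real complexity theory; see, e.g., \cite{Koiran}. For an integer $D\geq2$, we call $(s_1,\dots,s_k)$ \emph{$D$-fast} if
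\[
0<s_i\leq s_{i-1}^D\quad(i=1,\dots,k),\qquad\text{where } s_0:=1/2.
\]

\begin{lemma}[All or none]\label{lem:fast}
There is an absolute constant $\kappa$ with the following property. Let $W\subseteq\R^k$ be defined by a prenex formula with at most two blocks of quantifiers and with integer polynomials. Suppose that the numbers of variables and polynomials, the degrees and the bit lengths of the coefficients are at most $\sigma$, where $\sigma\geq2$. If $D\geq2^{\sigma^\kappa}$, then $W$ contains all $D$-fast sequences or none.
\end{lemma}
\begin{proof}
By quantifier elimination \cite[Theorem~14.16]{BPR}, $W$ is described by sign conditions on integer polynomials whose degrees and coefficient bit lengths are at most $\sigma^{O(\sigma^3)}$. Choose $\kappa$ so that these are less than $D$. We show that each such nonzero polynomial has constant sign on the $D$-fast sequences.

By induction, a $D$-fast sequence satisfies $s_i\leq2^{-D}(s_1\cdots s_{i-1})^{D-1}$. List the monomials $s^\alpha$, $\alpha\in\{0,\dots,D-1\}^k$, by increasing value of $\sum_i\alpha_iD^{i-1}$. The ratio of a monomial to its predecessor is $s_i/(s_1\cdots s_{i-1})^{D-1}\leq2^{-D}$ for some $i$. The coefficients are integers of absolute value at most $2^D-1$. Hence the first nonzero term is larger in absolute value than the finitely many later terms together, and its coefficient determines the sign.
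\end{proof}

A symmetric matrix is positive semidefinite if and only if, for each $i$, its principal minors of order $i$ have a nonnegative sum. So semidefiniteness of an integer template can be used in Lemma~\ref{lem:fast}, with $\sigma$ polynomial in its size.

\section{One template for the complete solution}\label{sec:def}
We need Ramana's theorem \cite{Ramana} in the following form. A proof is included in Appendix~\ref{app:ram}.

\begin{proposition}[Ramana]\label{prop:ram}
Let $B:\R^p\to\Sym^n$ be linear and $C=\{z\mid Bz\succeq0\}$. Then $g\in C^*$ if and only if there are $U_i,V_i\in\Sym^n$ and $W_i\in\R^{n\times n}$, with $W_0=0$, such that
\begin{gather*}
\begin{pmatrix}U_i&W_i\\W_i^\top&V_i\end{pmatrix}\succeq0,\qquad B^*(U_i+W_{i-1}+W_{i-1}^\top)=0\qquad(i=1,\dots,n),\\
U_{n+1}\succeq0,\qquad B^*(U_{n+1}+W_n+W_n^\top)=g.
\end{gather*}
\end{proposition}

These constraints are affine in the coefficients of $B$. Thus membership in $C^*$ may appear in a template, at a polynomial cost in size. In the next statement, the slack of $y$ is $G(a,y)$.

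\begin{proposition}\label{prop:feas}
Let $G(a,y)$ be any template. We can construct in polynomial time a template that defines a function $(\beta,y^\circ,P')$ with the following properties. If $G$ has no solution at $a$, then $\beta=0$. Otherwise $\beta=1$, $y^\circ$ is the solution of least norm, and $P'$ is the projector onto the range of a feasible slack of maximal rank.
\end{proposition}
\begin{proof}
Let $B(\tau,y)=\Diag(\tau,G(a;\tau,y))$ and $C=\{z\mid Bz\succeq0\}$. Consider the constraints
\begin{gather}
0\preceq P\preceq I,\qquad P\preceq Bz,\qquad B^*(P-I)\in C^*,\qquad\beta=P_{11},\label{eq:proj}\\
(\beta,y)\in C,\qquad(-\gamma,y)\in C^*,\qquad\begin{pmatrix}\gamma&y^\top\\y&\beta I\end{pmatrix}\succeq0.\label{eq:norm}
\end{gather}
Choose $\bar z\in C$ such that $B\bar z$ has maximal rank, and let $J=\range B\bar z$. The first two constraints in \eqref{eq:proj} imply $\range P\subseteq J$. The third gives $\ip{I-P}{B\bar z}\leq0$, so $P$ is the identity on $J$. Hence $P$ is the orthogonal projector onto $J$. Conversely, this projector satisfies \eqref{eq:proj} when $z$ is a large multiple of $\bar z$.

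The matrix $B\bar z$ is block diagonal, so $P=\Diag(\beta,P')$. The first coordinate of $\bar z$ is positive exactly when $G$ has a solution. This proves the claims about $\beta$ and $P'$.

If $\beta=0$, then \eqref{eq:norm} forces $y=0$, and it holds with $y=0$, $\gamma=0$. If $\beta=1$, the points with $\tau>0$ are dense in $C$. Then \eqref{eq:norm} says that $y$ is a solution of $G$ and that $\ip{y}{y'}\geq\gamma\geq\norm{y}^2$ for all solutions $y'$. Such a $\gamma$ exists if and only if $y$ is the solution of least norm.
\end{proof}

\begin{proposition}\label{prop:all}
Given the description of \eqref{D} and a rational $\epsilon>0$, we can construct in polynomial time a template defining a function $f$ with the following property. Any vector within $\epsilon':=\min\{\epsilon,1/n\}/4$ of $f(a)$ yields all the outputs in Definition~\ref{def:cs}.
\end{proposition}
\begin{proof}
Let $C=\{(\tau,y)\mid\tau\geq0,\ \tau c-\A^*y\succeq0\}$. If \eqref{D} is feasible, then $(\theta,-b)\in C^*$ is equivalent to $\theta\geq\dOpt$. Consider the five systems
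\begin{enumerate}[(S1)]
\item $c-\A^*y\succeq0$;
\item $x\succeq0$, $\A x=0$, $\ip{c}{x}=-1$;
\item $c-\A^*y+(\epsilon/n)I\succeq0$;
\item $c-\A^*y\succeq0$, $(\theta,-b)\in C^*$, $\theta\leq\ip{b}{y}+\epsilon/2$;
\item $c-\A^*y\succeq0$, $(\theta,-b)\in C^*$, $\theta\leq\ip{b}{y}$.
\end{enumerate}
System (S1) is feasibility and (S2) is strong infeasibility. System (S3) is solvable under weak infeasibility, and its solutions are $\epsilon$-feasible. System (S4) is solvable exactly when $\dOpt$ is finite. In its solutions, $y$ is $\epsilon$-optimal and $|\theta-\dOpt|\leq\epsilon/2$. System (S5) is solvable exactly when $\dOpt$ is attained, and then $y$ is optimal.

By Proposition~\ref{prop:ram}, these are templates of polynomial size. Apply Proposition~\ref{prop:feas} to each, with separate variables, and let $f$ list all the outputs. From an approximation of $f(a)$, rounding recovers the five bits $\beta$ and the trace of the projector $P'$ of (S1), which is the maximal rank. The remaining outputs are coordinates of the approximation.
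\end{proof}

\section{The level of an instance}\label{sec:level}
In this section $F$ is any template that defines a function $f$. We wish to read $f(a)$ from a point with a small residual. Example \eqref{eq:ex} shows the difficulty: if $a$ is tiny and nonzero, the wrong answer $\beta=y=0$ has residual $|a|$. It also suggests a remedy, since the least exact solution has size $1/|a|$. The residual of the wrong answer reveals the scale of the right one.

\subsection{Finding the scale of the solutions}
We clear denominators in $F$ and let $\Lambda$ be one plus the sum of the absolute values of all its coefficients. For $t\in[0,1]$, put
\[
\varphi_a(t):=\min\{\nu\geq0\mid F(a;t,x)+\Lambda\nu I\succeq0\text{ for some }x\text{ with }\norm{x}_\infty\leq1\}.
\]
For $t>0$, we have $\varphi_a(t)=0$ exactly when $F$ has a solution with $\norm{x}_\infty\leq1/t$. Scaling $(t,x,\nu)$ shows that $\varphi_a$ is nondecreasing. The choice of $\Lambda$ gives
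\begin{equation}\label{eq:lip}
0\leq\varphi_a(t)\leq t,\qquad|\varphi_a(t)-\varphi_{a'}(t)|\leq\norm{a-a'}_\infty.
\end{equation}

We will apply Lemma~\ref{lem:fast} to two sets. The first is
\[
W:=\{s\in(0,1]^{2N+2}\mid\exists a\in Q:\ \varphi_a(s_{2j+1})>s_{2j+2}\text{ for }j=0,\dots,N\},
\]
which has a description of the form $\exists a\,\forall x$. The second is the set $W'$ of pairs $(s_1,s_2)\in(0,1]^2$ for which there are $a\in Q$ and $x,x'$ with
\[
\norm{(x,x')}_\infty\leq1/s_1,\quad F(a,x)\succeq-\Lambda s_2I,\quad F(a,x')\succeq0,\quad\norm{\pi x-\pi x'}\geq s_1.
\]
Fix a power of two $D$ for which the lemma applies to both sets, and write
\[
M:=D^2=2^q.
\]
We can take $q$ to be a fixed polynomial in the size of $F$. Now define
\begin{equation}\label{eq:rec}
\mu_{-1}:=1/2,\qquad\delta_j:=\mu_{j-1}^M,\qquad\mu_j:=\varphi_a(\delta_j)\qquad(j=0,1,\dots).
\end{equation}
Thus $1/\delta_j$ is the radius of the $j$-th box and $\mu_j$ measures the least residual in it. Once some $\mu_j$ vanishes, so do all later ones. The \emph{level} $\ell(a)$ is the first $j$ with $\mu_j=0$.

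\begin{theorem}[The level is at most $N$]\label{thm:level}
For every $a\in Q$, we have $\mu_N=0$.
\end{theorem}

The idea is that each failed trial measures how close $a$ is to one of the $N+1$ sets of Lemma~\ref{lem:cont}. We need no quantitative information about those sets, because Lemma~\ref{lem:fast} supplies it.

\begin{proof}
\noindent\fbox{\textbf{Claim.} Some $D$-fast sequence lies outside $W$.}

\smallskip
Let $\rho(a):=\max\{t\in[0,1]\mid\varphi_a(t)=0\}$. This function is semialgebraic, and it is positive because $F$ has a solution at every $a\in Q$. Take the sets $Z_j$ from Lemma~\ref{lem:cont}. We measure distances in $\norm{\cdot}_\infty$, and a minimum over the empty set is $+\infty$. Starting from $s_0=1/2$ and $\Delta_{-1}=1$, define for $j=0,\dots,N$
\begin{align*}
Y_j&:=\{a'\in Z_j\mid\dist(a',Z_{j-1})\geq\Delta_{j-1}/2\},&
s_{2j+1}&:=\min\{s_{2j}^D,\ \min\nolimits_{Y_j}\rho\},\\
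s_{2j+2}&:=s_{2j+1}^D,&
\Delta_j&:=\min\{\Delta_{j-1}/2,\ s_{2j+2}\}.
\end{align*}
The set $Y_j$ is a compact subset of $Z_j\setminus Z_{j-1}$, where $\rho$ is continuous and positive. Hence all these numbers are positive and $s$ is $D$-fast.

Suppose that some $a\in Q$ witnesses $s\in W$. We show by induction that $\dist(a,Z_j)\geq\Delta_j$. This is clear for $j=-1$. Suppose it holds for $j-1$ and that $\norm{a-a'}_\infty<\Delta_j$ for some $a'\in Z_j$. Then
\[
\dist(a',Z_{j-1})\geq\Delta_{j-1}-\Delta_j\geq\Delta_{j-1}/2.
\]
So $a'\in Y_j$ and $\varphi_{a'}(s_{2j+1})=0$. By \eqref{eq:lip}, $\varphi_a(s_{2j+1})<\Delta_j\leq s_{2j+2}$, contrary to the choice of $a$. This completes the induction. For $j=N$ it gives $\dist(a,Q)>0$, which is absurd. The claim is proved.

By Lemma~\ref{lem:fast}, $W$ contains no $D$-fast sequence. Now suppose that $\mu_N>0$ for some $a$. Then $0<\mu_j\leq\delta_j<1$ for $j=0,\dots,N$, and
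\[
(\delta_0,\ \mu_0^D,\ \delta_1,\ \mu_1^D,\ \dots,\ \delta_N,\ \mu_N^D)
\]
is $D$-fast, since $\delta_0\leq2^{-D}$ and $\delta_{j+1}=(\mu_j^D)^D$. It belongs to $W$, since $\varphi_a(\delta_j)=\mu_j>\mu_j^D$. This is a contradiction.
\end{proof}

\subsection{A uniform error bound}
Once the scale of an exact solution is known, small residuals can be trusted. The next statement is an effective \L ojasiewicz inequality (compare \cite{BM}). Its constants do not depend on $a$.

\begin{proposition}\label{prop:err}
Let $a\in Q$ and $R\geq2$. Suppose that $F$ has a solution $x'$ at $a$ with $\norm{x'}_\infty\leq R$. If $\norm{x}_\infty\leq R$ and $F(a,x)\succeq-\Lambda R^{-M}I$, then $\norm{\pi x-f(a)}\leq1/R$.
\end{proposition}
\begin{proof}
Fix $s_1=2^{-D}$. If $(s_1,s_2)\in W'$ for arbitrarily small $s_2$, then compactness yields two exact solutions at the same parameter with different images under $\pi$. This is impossible because $F$ defines a function. So some $D$-fast pair lies outside $W'$, and by Lemma~\ref{lem:fast} all do. In particular $(R^{-D},R^{-M})\notin W'$, which gives $\norm{\pi x-\pi x'}<R^{-D}\leq1/R$.
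\end{proof}

\subsection{Computing the level with Slater tests}
The recursion \eqref{eq:rec} is monotone and convex, so an SDP can carry it out. Let $K_j(a;h,w)\succeq0$ denote the following homogeneous system. The vector $w$ collects the variables $u_{i,1},\dots,u_{i,q},x_i,\nu_i$ for $i=0,\dots,j$, where $x_i\in\R^p$. We abbreviate $\nu_{-1}:=h/2$, $u_{i,0}:=\nu_{i-1}$ and $t_i:=u_{i,q}$. The constraints are $\norm{w}_\infty\leq h$ and, for $i=0,\dots,j$,
\[
\begin{pmatrix}u_{i,l}&u_{i,l-1}\\u_{i,l-1}&h\end{pmatrix}\succeq0\quad(l=1,\dots,q),\qquad F(a;t_i,x_i)+\Lambda\nu_iI\succeq0,\qquad\nu_i\geq0.
\]

\begin{lemma}\label{lem:K}
The system $K_j(a;1,w)\succeq0$ is strongly feasible, and the minimum of $\nu_j$ over its solutions is $\mu_j$.
\end{lemma}
\begin{proof}
All blocks are positive definite when $x_i=0$ and $u_{i,l}=\nu_i=1/2$. Every solution satisfies $1\geq t_i\geq\nu_{i-1}^M$ and $\nu_i\geq\varphi_a(t_i)$. As $\varphi_a$ is nondecreasing, induction gives $t_i\geq\delta_i$ and $\nu_i\geq\mu_i$. Equality is reached by taking $u_{i,l}=u_{i,l-1}^2$ and a minimizer $(x_i,\nu_i)$ in the definition of $\varphi_a(\delta_i)$.
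\end{proof}

Write $K_j(a;h,w)=hG_0(a)+\sum_{i=1}^kw_iG_i(a)$, where $w_k=\nu_j$. Consider the homogeneous template in the variables $X,r$ given by
\begin{equation}\tag{$T_j$}
X\succeq0,\quad r_i\pm\ip{X}{G_i(a)}\geq0\ \ (1\leq i<k),\quad\omega:=-\ip{X}{G_0(a)}-\sum_{i=1}^{k-1}r_i\geq0,
\end{equation}
and put $\lambda:=\ip{X}{G_k(a)}$.

\begin{proposition}\label{prop:test}
The following hold.
\begin{enumerate}[$(i)$]
\item If $(X,r)$ solves $(T_j)$ and $K_j(a;1,w)\succeq0$, then $\lambda\nu_j\geq\omega$.
\item $(T_j)$ is strongly feasible if and only if $\ell(a)>j$.
\item $\ell(a)$ can be found with at most $\lceil\log_2(N+1)\rceil$ Slater tests.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Since $\norm{w}_\infty\leq1$, we have $0\leq\ip{X}{K_j(a;1,w)}\leq-\omega+\lambda\nu_j$.

$(ii)$ If $(T_j)$ has a solution with $\omega>0$, then $\mu_j>0$ by $(i)$ and Lemma~\ref{lem:K}. Conversely, let $\mu_j>0$. The compact convex set $\{K_j(a;1,w)\mid\norm{w}_\infty\leq1,\ w_k=0\}$ misses the semidefinite cone. Strict separation gives $X\succeq0$ with
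\[
\ip{X}{G_0(a)}+\sum_{i=1}^{k-1}|\ip{X}{G_i(a)}|<0.
\]
Add a small multiple of $I$ to $X$ and take each $r_i$ slightly larger than $|\ip{X}{G_i(a)}|$. Then all constraints of $(T_j)$ hold strictly.

$(iii)$ By Theorem~\ref{thm:level}, $\ell(a)\in\{0,\dots,N\}$. Use $(ii)$ and binary search.
\end{proof}

\section{Completely solving \eqref{D}}\label{sec:alg}
The level $\ell$ tells us which box contains a solution, but not how large that box is. So we do not know the accuracy required by Proposition~\ref{prop:err}. We let the query itself determine it. The oracle must produce a solution of $(T_{\ell-1})$, which bounds the box, and convex constraints then force the residual to be small relative to that bound.

Let $E_\ell(a,\xi)$ be the block diagonal matrix that expresses the following constraints on $\xi=(h,w,X,r,g_0,\dots,g_{3q})$:
\begin{gather}
K_\ell(a;h,w)\succeq0,\label{eq:E1}\\
(X,r)\text{ solves }(T_{\ell-1}),\qquad\omega\geq1,\qquad g_0\geq\lambda,\label{eq:E2}\\
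g_0\geq2,\qquad g_0\geq1/\epsilon',\qquad g_0\geq\nu_\ell,\label{eq:E3}\\
\begin{pmatrix}g_l&g_{l-1}\\g_{l-1}&1\end{pmatrix}\succeq0\quad(l=1,\dots,3q),\qquad h\geq g_{3q}.\label{eq:E4}
\end{gather}
If $\ell=0$, we omit \eqref{eq:E2} and the variables $X,r$.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1: Evaluating a function defined by a template}\\
\textbf{Input:} a template $F$ that defines $f$, and a rational $\epsilon'>0$.
\begin{enumerate}
\item Find $\ell=\ell(a)$ by binary search, using Slater tests on the systems $(T_j)$.
\item Write $3E_\ell(a,\xi)-I$ as $\hat c-\hat\A^*\xi$ and put $\hat b:=\hat\A I$. Call $\Oapp$ on $\hat\A,\hat b,\hat c$ with tolerance $1$. Let $\xi$ be the dual part of the answer.
\item Take $x_\ell$ and $t_\ell$ from $\xi$ and \textbf{return} $\pi x_\ell/t_\ell$.
\end{enumerate}}}
\medskip

\begin{proposition}[Algorithm 1 is correct]\label{prop:alg}
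The problem in Step~2 is primal and dual strongly feasible. For every valid answer of $\Oapp$, the output is within $\epsilon'$ of $f(a)$.
\end{proposition}
\begin{proof}
\noindent\fbox{The call is legitimate.} The identity is a positive definite solution of the primal problem. For the dual, it suffices to find $\xi$ with $E_\ell(a,\xi)\succeq I/2$.

The systems \eqref{eq:E1} and $(T_{\ell-1})$ are homogeneous. They are strongly feasible by Lemma~\ref{lem:K} and Proposition~\ref{prop:test}, so they have solutions in which every block is $\succeq2I$. Next choose $g_0$ so that its lower bounds hold with slack at least $1$, and put $g_l=2g_{l-1}^2+1$. The matrices in \eqref{eq:E4} are then $\succeq I/2$.

Only the constraint $h\geq g_{3q}$ remains. Since $\mu_\ell=0$, Lemma~\ref{lem:K} gives a solution $(1,w^*)$ of \eqref{eq:E1} with $\nu_\ell^*=0$. Adding a large multiple of it to $(h,w)$ makes $h\geq g_{3q}+1$, keeps $K_\ell\succeq2I$ and leaves $\nu_\ell$ unchanged.

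\smallskip
\noindent\fbox{The output is accurate.} The answer satisfies $3E_\ell(a,\xi)-I\succ-I$. Therefore \eqref{eq:E1}--\eqref{eq:E4} hold exactly. Put $g:=g_0$ and $R:=g^M$. By \eqref{eq:E4}, we have $h\geq g^{M^3}$. We claim that
\[
\mu_{\ell-1}\geq1/g,\qquad\nu_{\ell-1}/h\geq1/g.
\]
For $\ell=0$, both left-hand sides equal $1/2$. For $\ell\geq1$, we have $\omega\geq1$ and $\lambda\leq g$. We apply Proposition~\ref{prop:test}$(i)$ with $j=\ell-1$, first to a minimizer in Lemma~\ref{lem:K} and then to the part of $w/h$ with $i\leq\ell-1$.

It follows that $\delta_\ell\geq1/R$ and $t_\ell/h\geq(\nu_{\ell-1}/h)^M\geq1/R$. Since $\varphi_a(\delta_\ell)=0$, the template $F$ has an exact solution with maximum norm at most $R$. The point $x:=x_\ell/t_\ell$ satisfies $\norm{x}_\infty\leq h/t_\ell\leq R$ and $F(a,x)\succeq-\Lambda(\nu_\ell/t_\ell)I$. Moreover,
\[
\nu_\ell/t_\ell\leq gR/h\leq g^{1+M-M^3}\leq g^{-M^2}=R^{-M}.
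\]
Proposition~\ref{prop:err} gives $\norm{\pi x-f(a)}\leq1/R\leq1/g\leq\epsilon'$.
\end{proof}

\begin{theorem}[Complete solution with an inexact oracle]\label{thm:main}
Let the data of \eqref{D} be rational affine functions of $a\in[-1,1]^N$, and let $\epsilon>0$ be rational. Then \eqref{D} can be completely solved with forward error $\epsilon$ by at most $\lceil\log_2(N+1)\rceil$ Slater tests and one call to $\Oapp$ with tolerance $1$. The data of the queries are rational affine functions of $a$, whose coefficients are computed by a Turing machine in polynomial time. In particular, no Slater test is needed for rational data.
\end{theorem}
\begin{proof}
Run Algorithm~1 on the template of Proposition~\ref{prop:all}. The number $q$ is polynomially bounded, and each $K_j$ that is used contains at most $N+1$ copies of $F$. So $(T_j)$ and $E_\ell$ are constructed in polynomial time. The rest follows from Propositions~\ref{prop:test} and \ref{prop:alg}.
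\end{proof}

\begin{remark}
The algorithm never reads $a$, so it hides no exact comparisons on the data. The same proof handles any number of SDPs at once, with $N$ the total number of parameters. Doubling the number of problems of a given format costs at most one more exact bit.
\end{remark}

\section{Optimality of the number of tests}\label{sec:lower}
For the lower bound we allow much more freedom. An \emph{algorithm} is now any deterministic rule that, given the answers received so far, stops with an output or makes one of the following requests:
\begin{itemize}
\item an approximation of $a$ with error less than a tolerance of its choice;
\item a legitimate call to $\Oapp$, with a tolerance of its choice;
\item a Slater test.
\end{itemize}
The data of a query may be any continuous function of $a$, selected according to earlier answers. The algorithm must stop with a correct output for every $a$ and all valid answers. Only Slater tests are counted. Note that an exact comparison $\psi(a)>0$, with $\psi$ continuous, is a Slater test of order one.

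We call $a\in Q$ \emph{$k$-positive} if $a_1,\dots,a_k>0$ and $a_{k+1}=\dots=a_N=0$. The next lemma packs $N$ changes of feasibility into an SDP with $O(N)$ entries.

\begin{lemma}\label{lem:parity}
For every $N\geq1$ there is a template of order $O(N^{1/4})$ with $O(N^{1/2})$ variables that has a solution at a $k$-positive $a$ if and only if $k$ is even.
\end{lemma}
\begin{proof}
Let $r$ be the least positive even integer with $r^4>N$. Put $a_0=1$ and $a_j=0$ for $j>N$. Vectors and matrices below are indexed by $\{0,\dots,r-1\}$. The template will compute the four digits $d_1,\dots,d_4$ of $k$ in base $r$, starting with the most significant one.

For $u\in\R^r$ and a matrix $Z$ with $r$ rows, let $Z\lhd u$ stand for
\[
\begin{pmatrix}\Diag(u)&Z\\Z^\top&\gamma I\end{pmatrix}\succeq0,
\]
with a new variable $\gamma$. This can be satisfied exactly when $u\geq0$ and row $i$ of $Z$ vanishes whenever $u_i=0$.

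\smallskip
\noindent\fbox{Reading a table.} Let $\Theta$ be an $r\times r\times r\times r$ array with entries among the $a_j$. Let $e,e',v$ be vectors that are affine in the variables, and suppose that $e$ and $e'$ equal the unit vectors with indices $d$ and $d'$. Introduce $Y\in\R^{r\times r}$ and $z\in\R^r$, abbreviate $Z_{ji}:=\sum_{j',l}\Theta(i,j,j',l)Y_{j'l}$, and impose
\[
Y\lhd e',\qquad Y^\top\one=v,\qquad(Z-\one z^\top)\lhd(\one-e).
\]
The first two constraints say that $Y=e'v^\top$. The third says that $z^\top$ is row $d$ of $Z$. So the constraints can always be satisfied, and they force
\begin{equation}\label{eq:look}
z_i=\sum_l\Theta(i,d,d',l)\,v_l .
\end{equation}
They have order $O(r)$ and use $O(r^2)$ variables. The roles of the four indices can be permuted.

\smallskip
\noindent\fbox{Computing a digit.} Let $s\in\{1,\dots,4\}$ and suppose that unit vectors $e^1,\dots,e^{s-1}$ with indices $d_1,\dots,d_{s-1}$ are available. Let $\Theta(i_1,i_2,i_3,i)=a_j$, where $j$ has the four digits $i_1,\dots,i_{s-1},i,0,\dots,0$. This array does not depend on $i_s,\dots,i_3$, and in those positions we use a constant unit vector during this step. The vector
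\[
w_i:=\Theta(d_1,d_2,d_3,i)
\]
is positive for $i\leq d_s$ and zero otherwise. It is obtained from \eqref{eq:look} with a unit vector as $v$.

Introduce $u\in[0,1]^r$ and impose $u\lhd w$, which says that $u_i=0$ for $i>d_s$. A second use of \eqref{eq:look} gives $z_{i_1}=\sum_i\Theta(i_1,d_2,d_3,i)(1-u_i)$. Impose $z\lhd(\one-e^1)$. This says that $\sum_iw_i(1-u_i)=0$, that is, $u_i=1$ for $i\leq d_s$. Hence $e^s_i:=u_i-u_{i+1}$, with $u_r:=0$, is the unit vector with index $d_s$.

After four steps we impose $\sum_{i\text{ odd}}e^4_i=0$. This holds exactly when $d_4$, and hence $k$, is even.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Every algorithm that decides feasibility of the template in Lemma~\ref{lem:parity} makes at least $\lceil\log_2(N+1)\rceil$ Slater tests in the worst case.
\end{theorem}
\begin{proof}
Suppose that it never makes more than $L$ tests. To a run we attach the string of its test results, with $1$ for ``Slater's condition holds'', padded on the right with zeros to length $L$. We construct runs on $k$-positive inputs $a^k$, for $k=0,\dots,N$, whose strings increase strictly in lexicographic order. This gives $2^L\geq N+1$.

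Start with any run on $a^0=0$. Suppose that we have a run on $a^k$ with $k<N$. It receives finitely many answers. Each approximation, each answer of $\Oapp$ and each test result $1$ is justified by strict inequalities. By continuity, all of them remain valid near $a^k$. Obtain $a^{k+1}$ by making coordinate $k+1$ positive and small enough.

On $a^{k+1}$, repeat the old answers for as long as they are valid, and give arbitrary valid answers afterwards. Exactly one of the two instances is feasible, so the runs must differ. The first difference can only be a test whose result changes from $0$ to $1$. Hence the string increases.
\end{proof}

\begin{corollary}\label{cor:dense}
For SDPs of order $n$ with $m\leq n^2$ and arbitrary entries in $[-1,1]$, the optimal worst-case number of Slater tests is $4\log_2n+O(1)$. This holds both for deciding feasibility and for solving completely.
\end{corollary}
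\begin{proof}
Such a problem has $O(n^4)$ entries, so Theorem~\ref{thm:main} gives the upper bound. For the lower bound, apply Lemma~\ref{lem:parity} with $N$ a sufficiently small constant multiple of $n^4$. After scaling and padding with an identity block, its instances belong to the class considered. Theorem~\ref{thm:lower} then applies.
\end{proof}

\section{Comparison with other approaches}\label{sec:comp}
The algorithm of \cite{LMT} receives $O(n)$ exact optimal solutions and performs exact rank computations on them. In return, its outputs are exact and its queries are essentially no larger than the input. Theorem~\ref{thm:main} accepts polynomially larger queries and approximate numerical outputs, and reduces the exact information to the least possible number of bits. Like \cite{KTR}, we rely on Ramana's dual. Unlike \cite{KTR,PFA}, we ask for neither optimality nor maximal rank in the oracle's answer.

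For $N=0$ the level is zero, and our argument rests on a doubly exponential separation bound in the tradition of \cite{PK}. Elliott, Ickstadt, Theobald and Tsigaridas \cite{EITT} use a bound of this kind to reduce an SDP that satisfies a constraint qualification to a semidefinite game, which is then solved exactly. Their bound is explicit for rational data. Theorem~\ref{thm:level} is what allows us to work without one when the data are real.

Counting exact decisions goes back to Smale \cite{Smale}. Hertling \cite{Hertling} related the number of comparisons to a measure of discontinuity, and Ziegler \cite{Ziegler} determined the discrete advice needed for several problems of linear algebra. The adversary argument in Theorem~\ref{thm:lower} is of their type; the part specific to SDP is Lemma~\ref{lem:parity}. If membership in arbitrary closed sets could be tested, a logarithmic upper bound would already be suggested by Lemma~\ref{lem:cont}. That lemma, however, gives no small description of the sets $Z_j$. The point of Section~\ref{sec:level} is that Slater tests of polynomial size can replace them, without a single additional test.

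\section{Concluding remarks}\label{sec:conc}
An inexact interior point oracle completely solves every rational SDP. For real data it lacks only one integer between $0$ and $N$, the level, and in general no smaller amount of exact information will do.

Two questions remain. One is whether logarithmically many tests suffice when the queries must have order $O(n)$. The other is which further classes of cones admit such a result with queries in the same class. The exact dual recently obtained by Hu \cite{Hu} makes second order cone programming a natural candidate.

\appendix
\section{The proof of Proposition~\ref{prop:ram}}\label{app:ram}
We follow the facial reduction argument of \cite{RTW,Pataki}. The $i$-th block constraint holds for some $V_i$ exactly when $U_i\succeq0$ and $\range W_i\subseteq\range U_i$.

Suppose that the system holds and let $s=Bz\succeq0$. If $sW_{i-1}=0$ and $i\leq n$, then $\ip{s}{U_i}=0$, so $sU_i=0$ and $sW_i=0$. By induction, $\ip{g}{z}=\ip{s}{U_{n+1}}\geq0$.

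For the converse, let $\mathcal L=\range B$, and let $J$ be the range of a positive semidefinite element of $\mathcal L$ of maximal rank. For a subspace $J'$, let $\Sym(J')$ be the space of symmetric matrices with range in $J'$. If $U\succeq0$ has kernel $J'$, then every element of $\Sym(J')^\perp$ has the form $W+W^\top$ with $\range W\subseteq\range U$.

Start with $U_0=0$. Given $U_i$ with $i<n$, let $J_i=\ker U_i$. The first part of the proof shows that $J_i\supseteq J$. If $J_i=J$, put $u=0$. Otherwise no element of $\mathcal L\cap\Sym(J_i)$ is positive definite on $J_i$. Separation then gives a nonzero $u\succeq0$ in $\Sym(J_i)$ that is orthogonal to $\mathcal L\cap\Sym(J_i)$. In both cases
\[
U_{i+1}:=U_i+u\in(\mathcal L\cap\Sym(J_i))^\perp=\mathcal L^\perp+\Sym(J_i)^\perp,
\]
which yields $W_i$, with $W_0=0$. The kernels shrink strictly until they reach $J$, so $J_n=J$.

Now let $g\in C^*$. The problem of minimizing $\ip{g}{z}$ subject to $Bz$ lying in the face $\{s\in\Sym(J)\mid s\succeq0\}$ has value zero, and $\mathcal L$ meets the relative interior of this face. By strong duality, $g=B^*x$ for some $x$ that is positive semidefinite on $J$. Let $P$ be the projector onto $J$ and take $U_{n+1}=PxP$. Then $x-U_{n+1}\in\Sym(J)^\perp$ yields $W_n$. \qed

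\section{An explicit version for linear programming}\label{app:lp}
For linear programming, an analogue of Theorem~\ref{thm:level} holds without quantifier elimination and without the squaring constraints. Let $\Gamma$ be a real skew-symmetric matrix of order $n\geq2$. If $\Gamma$ is Dantzig's matrix of a linear program, then a vector with
\begin{equation}\label{eq:gt}
z\geq0,\qquad\Gamma z\geq0,\qquad z+\Gamma z>0
\end{equation}
gives an optimal primal-dual pair or a certificate that there is none \cite{vS}. The reductions of linear programming to a single matrix game in \cite{Adler,vS,AvS} need a bound on the solutions. Adler and von Stengel note that they know no strongly polynomial way to obtain one a priori for real data \cite[Section~7.2]{AvS}. The following game needs no such bound.

\begin{theorem}
Let $k=4n^2\lceil\log_2n\rceil$ and $t_k:=0$. Consider the homogeneous system in the nonnegative variables $t_0,\dots,t_{k-1}\in\R$ and $z_1,\dots,z_k\in\R^n$ given by
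\[
\Gamma z_j+t_j\one\geq0,\quad z_j+\Gamma z_j+(t_j-t_{j-1})\one\geq0,\quad nt_0-\one^\top z_j\geq0\quad(j=1,\dots,k).
\]
It has a nonzero solution. In every nonzero solution, $t_0>0$ and the first $j$ with $t_j=0$ gives a solution $z_j$ of \eqref{eq:gt}. Hence, in the game with this coefficient matrix, every optimal strategy of the maximizing column player solves \eqref{eq:gt}.
\end{theorem}
\begin{proof}
If $t_0=0$, then all $z_j$ vanish and $t_0\leq\dots\leq t_k=0$. So a nonzero solution has $t_0>0$, and the first zero among the $t_j$ gives \eqref{eq:gt}. If a nonzero solution exists, the game has nonnegative value and every optimal strategy is such a solution. It remains to prove existence. For $t\geq0$, let
\[
\psi(t):=\min\{\nu\geq0\mid z\geq0,\ \one^\top z\leq n,\ \Gamma z+\nu\one\geq0,\ z+\Gamma z+\nu\one\geq t\one\}.
\]
We must show that the sequence $t_0=1$, $t_j=\psi(t_{j-1})$ has $t_k=0$.

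\smallskip
\noindent\fbox{$\psi(t)\leq t^2/4$.} This is a central path argument. Fix $\nu>0$ and minimize $\one^\top z-\sum_i\log(z_is_i)$ over $z>0$ with $s:=\Gamma z+\nu\one>0$. The domain is nonempty and the sublevel sets are compact. At a minimizer, the vectors $z'_i=\nu/s_i$ and $s'_i=\nu/z_i$ satisfy $s'=\Gamma z'+\nu\one$. Skew-symmetry gives
\[
0=(z-z')^\top(s-s')=\sum_i(z_is_i-\nu)^2/(z_is_i).
\]
Thus $z_is_i=\nu$, so $\one^\top z=n$ and $z+s\geq2\sqrt\nu\,\one$. Take $\nu=t^2/4$.

\smallskip
\noindent\fbox{The slopes decrease quickly.} Suppose that $t_k>0$ and put $K=k-1$. The dual of the linear program defining $\psi(t)$ maximizes $t\one^\top v-n\lambda$ over $u,v,\lambda\geq0$ with $\Gamma^\top u+(I+\Gamma)^\top v\leq\lambda\one$ and $\one^\top(u+v)\leq1$. For $1\leq j\leq K$, let $\sigma_j=\one^\top v$ at a basic optimal solution for $t=t_j$. Then $\psi(t)\geq t_{j+1}+\sigma_j(t-t_j)$ for all $t\geq0$. Taking $t=0$ and $t=2t_j$ gives $t_{j+1}\leq\sigma_jt_j$ and $\sigma_j\leq t_j$. Since $t_1\leq1/4$,
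\begin{equation}\label{eq:slopes}
0<\sigma_j\leq\tfrac14\,\sigma_1\cdots\sigma_{j-1}\qquad(j=1,\dots,K).
\end{equation}

\noindent\fbox{The slopes are algebraically dependent.} This step is a multiplicative analogue of Goemans' lemma on geometrically decreasing sums \cite{Radzik}. By Cramer's rule, $\sigma_j=p_j(\Gamma)/q_j(\Gamma)$ with $q_j(\Gamma)\neq0$. Here $p_j,q_j$ are integer polynomials of degree at most $n$ in $n(n-1)/2$ variables, and the absolute values of the coefficients of each sum to at most $H=(n+1)^{n+1}$.

Form the $2^K$ products $\prod_jp_j^{\alpha_j}q_j^{1-\alpha_j}$ with $\alpha\in\{0,1\}^K$. Their subset sums have degree at most $Kn$ and coefficients bounded by $(2H)^K$. The binary logarithm of the number of such polynomials is at most
\[
(Kn+1)^{n(n-1)/2}\,\bigl(K\log_2(2H)+2\bigr)\leq n^{3n(n-1)}\,n^8<n^{4n^2-1}\leq2^K.
\]
So two different subsets have the same sum. Evaluating at $\Gamma$ and dividing by $\prod_jq_j(\Gamma)$, we obtain $\sum_\alpha c_\alpha\sigma^\alpha=0$ with $c_\alpha\in\{0,\pm1\}$ not all zero. Order the monomials by $\sum_j\alpha_j2^{j-1}$. By \eqref{eq:slopes}, each is at most a quarter of its predecessor, so the first nonzero term cannot be cancelled. This is a contradiction.
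\end{proof}

\end{document}
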